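\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mut}{mut}

\begin{document}

\title{Sharp worst-case bounds for GenCol search rules\\
in multi-marginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Genetic Column Generation (GenCol) algorithm solves every optimal transport problem with $N$ marginals on $\ell$ points each if its search rule can propose all $\ell^N$ configurations. Friesecke and Penka asked whether a much smaller search suffices for costs of practical interest. We study this question in the worst case over grids and initial plans. Fix $N\ge3$ and any $C^2$ cost for which, at some point, the pairs of variables with a mixed Hessian of rank at least two form a 2-connected graph. For $\ell\ge2^{N-1}$, a search rule that is independent of the positions of the grid points can guarantee exact convergence only by offering at least $\ell(\ell-1)\cdots(\ell-N+1)$ children. For the barycenter and Coulomb costs in dimension at least two, this holds for all $\ell\ge N$. A rule that knows the grid up to an arbitrarily small distortion still needs $(1-o(1))\ell^N$ children as $\ell\to\infty$. For pairwise costs on any connected graph, under the same rank condition, the optimal number of children of a position-independent rule is $(1+o(1))\sum_B\ell^{|B|}$, where $B$ runs over the blocks of the graph. In this class, the one-entry rule used in practice converges on all instances exactly when the graph is a star.
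\end{abstract}

\section{Introduction}

A discrete transport problem with $N$ marginals on $\ell$ points each has $\ell^N$ unknowns, yet fewer than $N\ell$ of them are needed to write down an optimal plan. The difficulty lies in finding the right ones. Genetic Column Generation (GenCol) \cite{FSV,FP22} stores only $O(N\ell)$ configurations. It looks for better ones among the ``children'' of those currently in use, and lets the dual solution decide which children to keep.

Friesecke and Penka \cite{FP} proved that the limited memory is harmless. For two marginals GenCol reaches an optimizer with probability one. The same is true for $N$ marginals if a child may differ from its parent in $N-1$ entries, but then every configuration is a child. The efficient rule changes only one entry, and they showed that it fails for a specially designed cost with $N=3$. They asked whether this rule, or some other efficient one, can be justified for costs such as the Coulomb cost or the Wasserstein barycenter cost.

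The known complexity results do not settle this. NP-hardness has been shown for pairwise costs in general, for a modified Coulomb potential, and for barycenters in growing dimension \cite{ABhard,ABbary,FSV}. On the other hand, barycenters in fixed dimension and costs of bounded treewidth can be handled in polynomial time, by pricing methods which exploit the exact data \cite{ABfixed,ABstruct}.

In this paper we show that the exhaustive rule of \cite{FP} is asymptotically optimal, not merely for some cost, but for \emph{each} cost in a large class. Join two variables by an edge if their mixed Hessian at a given point has rank at least two. Our only assumption is that the resulting graph is 2-connected. This holds for the barycenter, Coulomb and discrete spline costs in dimension $d\ge2$. For such a cost and $\ell\ge2^{N-1}$ we prove the following.
\begin{itemize}
\item On an open set of grids the diagonal plan is not optimal, and every cheaper plan uses one particular configuration, whose $N$ entries come from $N$ different parents (Theorem \ref{T:main}). Hence neither mutating $N-2$ entries nor recombining $N-1$ parents is enough. The error of such rules need not vanish under mesh refinement.
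\item A convergent rule which is independent of the positions of the grid points must offer at least $\ell(\ell-1)\cdots(\ell-N+1)$ children (Corollary \ref{C:count}). For the barycenter and Coulomb costs, $\ell\ge N$ suffices (Theorem \ref{T:special}).
\item A convergent rule which knows the grid up to an arbitrarily small distortion must offer at least $(\ell-2^{N-1}+1)^N$ children (Theorem \ref{T:geometry}).
\end{itemize}
The counting bounds need some restriction on the knowledge of the rule, since a rule with the exact data could simply propose the support of an optimizer.

In section \ref{S:pair} we treat pairwise costs on an arbitrary connected graph. We give a convergent crossover rule with $\sum_B\ell^{|B|}+O(N^2\ell)$ children, where $B$ runs over the blocks of the graph. Under the rank condition we prove a matching lower bound and determine exactly how many entries a mutation rule must change.

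The proofs combine two classical subjects. The first is the completion of a symmetric matrix with free diagonal to a semidefinite matrix of low rank. Here we need a refinement of a theorem of Shapiro \cite{Shapiro,NGTB}. It shows that, to second order, every cost in our class contains a planar tomography problem. The second is the non-uniqueness of tomographic reconstruction caused by switching components \cite{Gardner}.

The use of mixed Hessians to find optimal plans of high dimension goes back to Pass \cite{Pass}, and tomography was linked to a particular multi-marginal problem in \cite{AABC}. Small three-marginal counterexamples to a different property, the Monge ansatz, appear in \cite{Fr19,EP}. Bounding the size of a data-independent neighborhood by making each of its elements indispensable in turn is an idea from the traveling salesman problem \cite{SWB}. There the cost matrix may be chosen freely, whereas here the cost function is fixed.

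\section{Indispensable configurations}

Let $c$ be a $C^2$ function on an open set $U\subset(\R^d)^N$, and write $[\ell]=\{1,\dots,\ell\}$. A \emph{grid} of size $\ell$ is an array $\xi=(\xi_i^k)_{i\in[N],k\in[\ell]}$ of points in $\R^d$ such that $\xi_i^1,\dots,\xi_i^\ell$ are distinct for each $i$ and the product of these $N$ sets lies in $U$. A \emph{configuration} is a tuple of labels $r\in[\ell]^N$, with cost $c_\xi(r)=c(\xi_1^{r_1},\dots,\xi_N^{r_N})$. Given strictly positive probability vectors $\mu_1,\dots,\mu_N$ on $[\ell]$, the problem is to
\begin{equation}\label{MMOT}\tag{MMOT}
\text{minimize}\quad\langle c_\xi,\gamma\rangle=\sum_r c_\xi(r)\gamma(r)\quad\text{over }\gamma\in\Pi(\mu_1,\dots,\mu_N),
\end{equation}
where $\Pi$ is the polytope of plans with these marginals. An extreme plan is the only plan carried by its support, and this support has fewer than $N\ell$ points \cite{FP22}. Adding a \emph{separable} function $\sum_if_i(r_i)$ to the cost changes the cost of all plans by the same constant.

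\begin{dfn}
A configuration $r$ is \emph{indispensable} at a plan $\gamma$ if $\gamma$ is the unique minimizer among the plans vanishing at $r$, but is not a minimizer of \eqref{MMOT}.
\end{dfn}

In this case $\gamma$ is extreme and every cheaper plan charges $r$. The definition says that $\gamma$ is strictly cheaper than the other extreme plans vanishing at $r$, and strictly more expensive than some extreme plan. It is therefore stable under small changes of the cost.

Fix $p\in U$, let $H_{ij}=D^2_{x_ix_j}c(p)\in\R^{d\times d}$ for $i\ne j$, and put
\[
Q(x)=\sum_{i<j}x_i^TH_{ij}x_j .
\]

\begin{lma}\label{L:local}
Suppose $r$ is indispensable at $\gamma$ for the cost $Q$ on a grid $\zeta$. For all small $\eps>0$, the same is true for the cost $c$ on the grid $\xi_i^k=p_i+\eps\zeta_i^k$, and on a neighborhood of this grid.
\end{lma}
\begin{proof}
By Taylor's theorem, $\eps^{-2}c_\xi=Q_\zeta+o(1)$ up to a separable function. The claim follows from stability.
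\end{proof}

Let $G_p$ be the graph on $[N]$ whose edges are the pairs $ij$ with $\rank H_{ij}\ge2$. Our main assumption is
\begin{equation}\label{A}\tag{A}
N\ge3,\text{ and $G_p$ is 2-connected for some }p\in U.
\end{equation}
Recall that 2-connected means connected even after the removal of any one vertex. For $d\ge2$ the graph $G_p$ is complete for the barycenter cost
\begin{equation}\label{eq:bary}
c(x)=\sum_i\lambda_i\Bigl|x_i-\sum_j\lambda_jx_j\Bigr|^2,\qquad\lambda_i>0,\quad\sum_i\lambda_i=1,
\end{equation}
and for the Coulomb cost $c(x)=\sum_{i<j}|x_i-x_j|^{-1}$. For $d\ge2$ and $N\ge3$, \eqref{A} also holds for the discrete spline cost $\sum_i|x_{i+1}-2x_i+x_{i-1}|^2$.

\section{Semidefinite completions}

We will place the $i$-th marginal on a line $\R e_i\subset\R^d$. Let $h=h(e)$ be the symmetric $N\times N$ matrix with zero diagonal and $h_{ij}=e_i^TH_{ij}e_j$. A \emph{completion} of $h$ is a matrix $M$ which differs from $h$ only on the diagonal. For every completion,
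\begin{equation}\label{eq:lines}
Q(t_1e_1,\dots,t_Ne_N)=\tfrac12t^TMt\quad\text{up to a separable function.}
\end{equation}
If $M$ is positive semidefinite ($M\succeq0$), all plans carried by $\ker M$ are thus optimal.

\begin{dfn}
A two-dimensional subspace $V\subset\R^N$ is a \emph{plane in general position} if no nonzero vector of $V$ has two zero entries. Equivalently, any two coordinates determine a point of $V$.
\end{dfn}

In the next two statements $h$ is any real symmetric matrix with zero diagonal. Its graph has the edges $ij$ with $h_{ij}\neq0$. For $s\in(\R\setminus\{0\})^N$ let $M(s)$ be the unique completion with $M(s)s=0$, so that $M(s)_{ii}=-(hs)_i/s_i$. Set
\[
\calO=\{s\in(\R\setminus\{0\})^N: M(s)\succeq0,\ \ker M(s)=\R s\}.
\]

\begin{lma}\label{L:O}
The set $\calO$ is open and $\calO=-\calO$. If the graph of $h$ is connected, $\calO$ is nonempty.
\end{lma}
\begin{proof}
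We have $M(-s)=M(s)$. Since $\R^N=\R s\oplus\{z:z_1=0\}$, a vector $s$ lies in $\calO$ if and only if $M(s)$ without its first row and column is positive definite. This is an open condition.

For nonemptiness we use induction on $N$, the case $N=1$ being trivial. Number the vertices so that the first $N-1$ span a connected graph. The set $\calO$ of that subgraph is open and nonempty, so it contains a vector $s'$ with $a=\sum_{j<N}h_{Nj}s'_j\ne0$. Put $s=(s',-\eps a)$. Then $M(s)_{NN}=1/\eps$, and the leading $(N-1)\times(N-1)$ block tends to $M(s')$ as $\eps\downarrow0$. By the Schur complement criterion, $s\in\calO$ for small $\eps>0$.
\end{proof}

Shapiro's theorem (\cite{Shapiro}; see \cite[Theorem 3]{NGTB}) states that a matrix $h$ with connected graph has a positive semidefinite completion of corank at least two if and only if condition (iii) below holds. We need the kernel to be in general position, and give an independent proof.

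\begin{thm}\label{T:completion}
Let $N\ge3$ and suppose that
\begin{enumerate}
\item[(i)] the graph of $h$ is connected;
\item[(ii)] for every partition $[N]=A\cup C$ with $|A|,|C|\ge2$, the submatrix $h_{A,C}$ has rank at least two;
\item[(iii)] there is no $\sigma\in\{\pm1\}^N$ with $\sigma_i\sigma_jh_{ij}\le0$ for all $i,j$.
\end{enumerate}
Then $h$ has a completion $M\succeq0$ whose kernel is a plane in general position.
\end{thm}
\begin{proof}
Let $Z$ be the semialgebraic set of all $s\in(\R\setminus\{0\})^N$ for which $\ker M(s)$ contains a nonzero vector with at least two zero entries. We claim that $\dim Z\le N-2$.

For $s\in Z$ choose such a vector $z$ of unit length and with minimal support $C$, and let $A=[N]\setminus C$. By minimality,
\begin{equation}\label{eq:minimal}
\text{the vectors of $\ker M(s)$ supported in $C$ are the multiples of $z$.}
\end{equation}
Fix $C$ and consider all pairs $(s,z)$ arising in this way. The rows in $A$ of the equation $M(s)z=0$ read $h_{A,C}z_C=0$. By (i) this forces $|C|\ge2$. By (ii), $z$ then lies in the unit sphere of a fixed space of dimension at most $|C|-2$. So $z$ ranges over a set of dimension at most $|C|-3$.

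The rows in $C$ give $M(s)_{kk}=-(hz)_k/z_k$ for $k\in C$. Hence the $|C|\times N$ matrix formed by these rows of $M(s)$ depends on $z$ alone. By symmetry and \eqref{eq:minimal} it has rank $|C|-1$, and it annihilates $s$. For given $z$, the vector $s$ is therefore confined to a subspace of dimension $N-|C|+1$. The pairs $(s,z)$ thus form a semialgebraic set of dimension at most
\[
(|C|-3)+(N-|C|+1)=N-2.
\]
Projecting onto $s$ and taking the union over $C$ proves the claim.

By Lemma \ref{L:O} some open orthant $\Sigma$ meets $\calO$. As $Z$ is a finite union of submanifolds of codimension at least two, $Y=\Sigma\setminus Z$ is connected and dense in $\Sigma$. For $s\in Y$, the kernel of $M(s)$ is either a line or a plane in general position, because a larger kernel would contain a nonzero vector with two zero entries.

Suppose the theorem were false. Then $\calO\cap Y=\{s\in Y:M(s)\succeq0\}$. This set is nonempty, open and closed in $Y$, so it equals $Y$. By density, $M(s)\succeq0$ on all of $\Sigma$. But by (iii) there are $i,j$ with $h_{ij}s_is_j>0$ on $\Sigma$. Letting $|s_j|\to\infty$ gives $M(s)_{ii}\to-\infty$, a contradiction.
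\end{proof}

\begin{lma}\label{L:directions}
Under \eqref{A}, the matrix $h(e)$ satisfies (i)--(iii) for all $e$ in a nonempty open subset of $(\R^d)^N$.
\end{lma}
\begin{proof}
For generic $e$ we have $h_{ij}\ne0$ on every edge of $G_p$, which gives (i).

Let $A,C$ be as in (ii). There are two disjoint edges $ik$, $jl$ of $G_p$ with $i,j\in A$ and $k,l\in C$. Otherwise all edges between $A$ and $C$ would pass through one vertex, whose removal would disconnect $G_p$. Fix $e_j,e_l$ with $h_{jl}\ne0$. If the minor $h_{ik}h_{jl}-h_{il}h_{jk}$ vanished for all $e_i,e_k$, then $e_i^TH_{ik}e_k$ would be the product of a linear form in $e_i$ and a linear form in $e_k$. This contradicts $\rank H_{ik}\ge2$. So (ii) holds for generic $e$ as well.

It remains to obtain (iii) on some open set. After renumbering, $G_p$ contains a cycle $1,2,\dots,m$ with $m\ge3$. Condition (iii) holds whenever the product of the numbers $-h_{ij}$ along this cycle is negative. Choose $e_1$ with $H_{21}e_1\ne0$ and $H_{m1}e_1\neq0$. Since $\ker H_{32}$ has codimension at least two, the hyperplane $(H_{21}e_1)^\perp$ contains a vector $e_2$ with $H_{32}e_2\ne0$. For generic $e_3,\dots,e_m$, all factors except $h_{12}$ are then nonzero. Moving $e_2$ slightly to the appropriate side of the hyperplane makes the product negative.
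\end{proof}

\section{Switching components}

Let $N\ge3$ and let $V\subset\R^N$ be a plane in general position. The $N$ marginals of a measure on $V$ are its projections in $N$ different directions of this plane. For a finite set $S$ write $\delta_S=\sum_{y\in S}\delta_y$.

\begin{dfn}
Two disjoint $n$-point sets $S,S'\subset V$ form a \emph{switching pair of size $n$} if each coordinate is injective on $S$, and the nonnegative measures on $V$ with the same marginals as $\delta_S$ are exactly the convex combinations of $\delta_S$ and $\delta_{S'}$.
\end{dfn}

A special role is played by the \emph{regular plane}
\begin{equation}\label{eq:reg}
V_{\rm reg}=\{(v_1\cdot y,\dots,v_N\cdot y):y\in\R^2\},\qquad v_i=\bigl(\cos\tfrac{\pi i}N,\sin\tfrac{\pi i}N\bigr).
\end{equation}
The two constructions below, a projected cube and a regular polygon, are classical in tomography; see \cite{Gardner}. We include proofs because we must also exclude all other measures.

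\begin{lma}\label{L:switch}
Every plane in general position contains a switching pair of size $2^{N-1}$. The regular plane contains one of size $N$.
\end{lma}
\begin{proof}
Choose $y^i\in V\setminus\{0\}$ with $y^i_i=0$. Then $y^i_j\ne0$ for $j\ne i$. Let $t_1,\dots,t_N\in\R$ be linearly independent over the field $\mathbb K$ generated by the entries of these vectors. For $\omega\in\{0,1\}^N$ set $y(\omega)=\sum_i\omega_it_iy^i$. The $j$-th coordinate of $y(\omega)$ determines all $\omega_i$ with $i\ne j$, and does not depend on $\omega_j$. Let $S$ and $S'$ consist of the points $y(\omega)$ with $\sum_i\omega_i$ even and odd, respectively. Each coordinate is injective on both sets and has the same image on both.

A nonnegative measure on $V$ with these marginals is carried by points $z$ such that, for each $j$, $z_j=y(\omega^j)_j$ for some $\omega^j\in\{0,1\}^N$. For distinct $j,k,l$, all points of $V$ satisfy a relation $a_jz_j+a_kz_k+a_lz_l=0$ with nonzero coefficients in $\mathbb K$. Apply it to $y^l$, and also to $z$, comparing the coefficients of $t_l$. This gives
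\[
a_jy^l_j+a_ky^l_k=0,\qquad a_j\omega^j_ly^l_j+a_k\omega^k_ly^l_k=0.
\]
Hence $\omega_l:=\omega^j_l$ does not depend on $j\ne l$, and $z=y(\omega)$. The marginal conditions now say that the masses at adjacent vertices of the cube sum to one. So the mass is constant on $S$ and on $S'$, as required.

For the regular plane we work in the variable $y\in\R^2$. Consider the unit vectors with angles $\pi(2k+1)/(2N)$, $k\in\mathbb Z/2N\mathbb Z$, and split them into $S,S'$ by the parity of $k$. The function $v_i\cdot y$ agrees at two distinct vectors $k,k'$ exactly when $k+k'\equiv2i-1$. So it is injective on both sets, with the same image.

A measure with these marginals is carried by the polygon
\[
\{y:|v_i\cdot y|\le\cos(\pi/2N)\text{ for all }i\},
\]
whose vertices are $S\cup S'$. Since $\sum_i(v_i\cdot y)^2=\frac N2|y|^2$, the marginals force the mean of $|y|^2$ to be one. So the measure is carried by the vertices. The masses at consecutive vertices sum to one, and we conclude as before.
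\end{proof}

\section{Search rules}

GenCol keeps a set $\Omega$ of at most $\beta N\ell$ configurations. It solves \eqref{MMOT} restricted to $\Omega$, obtaining an extreme plan $\gamma$ and optimal dual potentials $u_1,\dots,u_N$. The configurations in $\supp\gamma$ are called active. A \emph{search rule} offers a set $R(\gamma)$ of children, which are tried in uniformly random order. The first child $r$ with positive gain $\sum_iu_i(r_i)-c_\xi(r)$ is added to $\Omega$, and the algorithm stops if there is none. If $\Omega$ has become too large, its oldest inactive element is removed. As in \cite{FP}, the plan is changed only when it ceases to be optimal on $\Omega$.

\begin{dfn}
Fix $c$ and $\ell$. A search rule is \emph{combinatorial} if $R(\gamma)$ does not depend on the grid. It is \emph{exact} if, for all grids, all marginals and every non-optimal extreme plan $\gamma$, there is a cheaper plan supported in $\supp\gamma\cup R(\gamma)$.
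\end{dfn}

A combinatorial rule may be tailored to the function $c$, and may use the labels and masses of $\gamma$ in any way. The cost values and the potentials enter only through the acceptance test. Both mutation rules of \cite{FP} are combinatorial, and so is crossover between any number of parents.

Exactness is equivalent to guaranteed convergence. The positive half of the next lemma is the argument of \cite[Section 6.1]{FP}.

\begin{lma}\label{L:exact}
If the rule is exact and $\beta\ge2$, GenCol reaches an optimizer with probability one from every feasible initial set. If the rule is not exact, there are an instance and an initial set for which the plan is never optimal, whatever the value of $\beta$ and the choice of dual solutions.
\end{lma}
\begin{proof}
If $\gamma$ violates exactness, start from $\Omega=\supp\gamma$. Then $\Omega$ stays inside $\supp\gamma\cup R(\gamma)$, and the plan never changes.

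Now let the rule be exact and the current plan $\gamma$ non-optimal. Choose a cheaper extreme plan $\eta$ supported in $\supp\gamma\cup R(\gamma)$. As long as $\gamma$ is current, the mean gain under $\eta$ equals $\langle c_\xi,\gamma-\eta\rangle>0$. So some $r\in\supp\eta$ has positive gain. It lies in $R(\gamma)\setminus\Omega$ and is tried first with probability at least $\ell^{-N}$. Since $\beta\ge2$, the $N\ell$ youngest elements of $\Omega$ are never removed, while $|\supp\eta|<N\ell$. Hence the cost drops within $N\ell$ iterations with probability at least $\ell^{-N^2\ell}$, regardless of the past. There are only finitely many extreme plans.
\end{proof}

\section{Lower bounds}

For uniform marginals we write
\[
\gamma_0=\frac1\ell\sum_{k=1}^\ell\delta_{(k,\dots,k)},\qquad r^\star=(1,2,\dots,N).
\]
The plan $\gamma_0$ is the one produced by the north-west corner initialization of \cite{FP22}.

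\begin{thm}\label{T:main}
Suppose \eqref{A} holds and $\ell\ge2^{N-1}$. Then $r^\star$ is indispensable at $\gamma_0$ for a nonempty open set of grids of size $\ell$.
\end{thm}
\begin{proof}
By Lemma \ref{L:directions} and Theorem \ref{T:completion}, some $h=h(e)$ has a completion $M\succeq0$ whose kernel $V$ is a plane in general position. By Lemma \ref{L:switch}, $V$ contains a switching pair $S=\{s^1,\dots,s^n\}$, $S'$ of size $n\le\ell$. Only these two facts will be used. They imply that no row of $h$ vanishes, since otherwise $V$ would contain a coordinate vector. In particular $e_i\ne0$.

Fix a point of $S'$. It shares each of its coordinates with exactly one point of $S$. These $N$ points are distinct, because two coordinates determine a point of $V$. Number $S$ so that the fixed point is $(s^1_1,s^2_2,\dots,s^N_N)$.

Next we add points $s^{n+1},\dots,s^\ell\in V$ one at a time. Let $X_i$ be the set of $i$-th coordinates used so far. Let $F$ be the finite set of all $z\in V$ with $z_i\in X_i$ for at least two indices $i$. Choose the new point $y\in V$ so that it shares no coordinate with any point of $F$. Then $y_i\notin X_i$ for all $i$. Any point of $V$ in $\prod_i(X_i\cup\{y_i\})\setminus\prod_iX_i$ shares a coordinate with $y$ and so is not in $F$. It therefore shares at least $N-1\ge2$ coordinates with $y$, and equals $y$.

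Define the grid $\zeta_i^k=s_i^ke_i$, and identify a configuration $r$ with the point $t=(s_i^{r_i})_i\in\R^N$. By \eqref{eq:lines}, the optimal plans for $Q_\zeta$ are those carried by $V$. Such a plan gives mass $1/\ell$ to each added point, and its remainder has the marginals of $\delta_S/\ell$. Consequently the optimal plans form the segment $[\gamma_0,\gamma_1]$, where
\[
\gamma_1=\gamma_0+\tfrac1\ell(\delta_{S'}-\delta_S).
\]
Since $\gamma_1(r^\star)>0$, the plan $\gamma_0$ is the unique minimizer among plans vanishing at $r^\star$. This remains true on nearby grids.

It remains to break the tie. Choose $i,j$ with $h_{ij}\ne0$ and a label $k\le n$. Move $\zeta_i^k$ by $\alpha e_i$ and $\zeta_j^k$ by $\alpha'e_j$. The value of $\frac12t^TMt$ at the perturbed point $s^k$ is $\frac12M_{ii}\alpha^2+\frac12M_{jj}\alpha'^2+h_{ij}\alpha\alpha'$. Exactly two points of $S'$ are perturbed, and their values are $\frac12M_{ii}\alpha^2$ and $\frac12M_{jj}\alpha'^2$. On the perturbed grid we thus have
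\begin{equation}\label{eq:tie}
\ell\,\langle Q,\gamma_0-\gamma_1\rangle=h_{ij}\alpha\alpha'.
\end{equation}
For small $\alpha,\alpha'$ of suitable signs, $r^\star$ is therefore indispensable. Now apply Lemma \ref{L:local}.
\end{proof}

Call a rule \emph{conservative} if each child shares at least two entries with some active configuration. This covers mutation of up to $N-2$ entries and recombination of up to $N-1$ parents.

\begin{cor}\label{C:count}
Suppose \eqref{A} holds and $\ell\ge2^{N-1}$. Then no conservative rule is exact, and every exact combinatorial rule satisfies
\[
|R(\gamma_0)|\ge\ell(\ell-1)\cdots(\ell-N+1).
\]
\end{cor}
\begin{proof}
A conservative rule does not offer $r^\star$ at $\gamma_0$. Applying one permutation of the labels to all marginals preserves $\gamma_0$. Hence every configuration with distinct entries is indispensable at $\gamma_0$ for some grid, and an exact combinatorial rule must offer all of them.
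\end{proof}

The error of a conservative rule survives mesh refinement.

\begin{cor}
Suppose \eqref{A} holds and let $n=2^{N-1}$. There are $\kappa>0$ and balls $D_i^k\subset\R^d$, $i\in[N]$, $k\in[n]$, disjoint for fixed $i$, with the following property. For all finitely supported marginals with $\mu_i(D_i^k)=1/n$, there is an extreme plan whose cost exceeds the optimum by at least $\kappa$ and which GenCol, started on its support with a conservative rule, never leaves.
\end{cor}
\begin{proof}
Center the balls at a grid $\xi$ of size $n$ from Theorem \ref{T:main}, and let $\gamma_1$ be cheaper than $\gamma_0$. Make the balls so small that $|c-c_\xi(r)|\le\omega$ on each box $\prod_iD_i^{r_i}$. Collapsing the balls maps a plan $\eta$ to a plan $\bar\eta$ on $[n]^N$. Let $m(\bar\eta)$ be its off-diagonal mass. By checking extreme plans we find $a>0$ such that
\[
\langle c_\xi,\bar\eta-\gamma_0\rangle\ge a\,m(\bar\eta)\qquad\text{whenever }\bar\eta(r^\star)=0.
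\]

Let $\gamma$ be an extreme minimizer among the plans carried by the diagonal boxes. Let $\eta$ be any plan which does not charge the box $r^\star$. All marginals of the off-diagonal part of $\eta$ give the same mass $1/n-\bar\eta(k,\dots,k)$ to their $k$-th ball. So this part can be recoupled inside the diagonal boxes, which lowers the cost by at least $(a-2\omega)m(\bar\eta)$. If $2\omega\le a$, it follows that $\eta$ is not cheaper than $\gamma$.

A conservative rule offers no child of $\gamma$ in the box $r^\star$, so the plan never changes. Finally, any plan collapsing to $\gamma_1$ is cheaper than $\gamma$ by at least $\kappa=\langle c_\xi,\gamma_0-\gamma_1\rangle-2\omega$, which is positive for small $\omega$.
\end{proof}

\subsection{Rules which use the geometry}

One might hope to do better by exploiting the shape of the grid. We say that $\tilde\xi$ is \emph{$\delta$-close} to $\xi$ if, for all $i,k,l$,
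\[
|\tilde\xi_i^k-\xi_i^k|\le\delta,\qquad
\bigl|(\tilde\xi_i^k-\tilde\xi_i^l)-(\xi_i^k-\xi_i^l)\bigr|\le\delta\,|\xi_i^k-\xi_i^l|.
\]
Thus $\xi$ describes each marginal of $\tilde\xi$ accurately on every length scale.

\begin{thm}\label{T:geometry}
Suppose \eqref{A} holds, $\ell\ge2^{N-1}$ and $\delta>0$. There are marginals, an extreme plan $\gamma$, a grid $\xi$ of size $\ell$, and $(\ell-2^{N-1}+1)^N$ configurations, each of which is indispensable at $\gamma$ for some grid $\delta$-close to $\xi$.
\end{thm}

A rule which is given $c$, $\gamma$ and $\xi$, and knows only that the true grid is $\delta$-close to $\xi$, has to offer all of these configurations to guarantee convergence.

\begin{proof}
Put $n=2^{N-1}>N$ and $m=\ell-n+1$. We will split each point used by $r^\star$ into $m$ points on a tiny circle. Small displacements of the other points will then select one point from each circle.

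\emph{Step 1: adjusting the gain.} Take $\zeta,\gamma_0,\gamma_1$ from the proof of Theorem \ref{T:main} for grids of size $n$, before the tie is broken. For a grid $z$ of size $n$ let $g(z)=n\langle Q_z,\gamma_0-\gamma_1\rangle$, and write $a_i=z_i^i$ for $i\in[N]$. In the supports of $\gamma_0$ and $\gamma_1$, the point $a_i$ occurs only in $(i,\dots,i)$ and in $r^\star$. Hence
\begin{equation}\label{eq:g}
g(z)=\sum_i\sum_{j\ne i}a_i^TH_{ij}z_j^i-Q(a)+(\text{terms independent of }a).
\end{equation}
For each $i$ choose a neighbor $j(i)$ in $G_p$ and a two-dimensional subspace $P_i$ of the range of $H_{ij(i)}$. Let $\nu_i(z)$ be the orthogonal projection of $\nabla_{a_i}g$ onto $P_i$. By \eqref{eq:g}, any small change of $\nu_i$ can be produced by a small move of $z^i_{j(i)}$, without affecting the other $\nu_k$.

Since $n>N$, the points with label $n$ affect none of the $\nu_i$. Use \eqref{eq:tie} with $k=n$, a small $\alpha\ne0$, and $\alpha'=0$. This keeps $g=0$ and makes $\partial g/\partial\alpha'\ne0$. Near this grid we can therefore prescribe $\nu_1,\dots,\nu_N$ and $g$ independently, without moving the $a_i$.

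Choose numbers $\lambda_i>0$ and sets $W_i\subset P_i$ of $m$ unit vectors such that $\lambda_iW_i$ lies in a small neighborhood of $\nu_i(\zeta)$. This is possible whether or not $\nu_i(\zeta)=0$. Fix $\kappa>0$ smaller than all the numbers $\lambda_i(1-y\cdot y')$ with distinct $y,y'\in W_i$. For each $w\in W=\prod_iW_i$ and small $\rho>0$ we obtain a grid $z(w)$ with
\[
a_i=\zeta_i^i,\qquad\nu_i=\lambda_iw_i,\qquad g=\rho\Bigl(\kappa-\sum_i\lambda_i\Bigr).
\]
All these grids are as close to $\zeta$ as we wish, if we choose first $\alpha$, then the neighborhoods, and then $\rho$ small enough.

\emph{Step 2: splitting.} In $z(w)$ replace $a_i$ by the $m$ points of $a_i+\rho W_i$, each with mass $1/(nm)$. This gives a grid of size $\ell$, whose labels and marginals do not depend on $w$. Undoing the splitting collapses its plans to plans on $[n]^N$. Let $\gamma$ be the unique plan collapsing to $\gamma_0$. We identify the configurations collapsing to $r^\star$ with the elements $w'\in W$.

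Let $\Delta_{w'}$ be the signed measure obtained from $n(\gamma_1-\gamma_0)$ by using the point $a_i+\rho w_i'$ in place of each $a_i$. It has zero marginals, and it is negative only on $\supp\gamma$. By \eqref{eq:g},
\begin{equation}\label{eq:select}
-\langle Q,\Delta_{w'}\rangle=\rho\Bigl(\kappa-\sum_i\lambda_i(1-w_i\cdot w'_i)\Bigr)-\rho^2Q(w').
\end{equation}
For small $\rho$ this is positive if $w'=w$ and negative otherwise. In particular $\gamma$ is not optimal.

\emph{Step 3: $w$ is indispensable.} Let $\Phi$ be the set of plans collapsing into $[\gamma_0,\gamma_1]$. These are exactly the optimal plans for the limiting cost, in which $z(w)=\zeta$ and $\rho=0$. If the perturbations are small, every extreme plan outside $\Phi$ is thus more expensive than $\gamma$. Every $\eta\in\Phi$ satisfies
\[
\eta=\gamma+\sum_{w'\in W}\eta(w')\Delta_{w'}.
\]
Indeed, the difference of the two sides vanishes on $W$. It collapses to a multiple of $\gamma_1-\gamma_0$ that vanishes at $r^\star$, hence to zero. So it can be nonzero only on the lifts of the configurations $(i,\dots,i)$, $i\le N$. Each such lift contains a split point which none of the others contains, and the marginals of the difference vanish. So the difference is zero.

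By \eqref{eq:select}, every $\eta\in\Phi\setminus\{\gamma\}$ with $\eta(w)=0$ is more expensive than $\gamma$. Thus $w$ is indispensable at $\gamma$.

Finally, the $m^N$ grids have identical split points. Within one marginal, every pair of points not on the same circle has distance bounded away from zero, and these points vary arbitrarily little with $w$. So the grids are $\delta$-close to one another. Lemma \ref{L:local}, with a common $\eps\le1$, transfers them to the cost $c$. Take any one of them as $\xi$.
\end{proof}

\subsection{Barycenter and Coulomb costs}

For the two costs singled out in \cite{FP}, the grids can be as small as the definition of $r^\star$ allows.

\begin{thm}\label{T:special}
Let $N\ge3$ and $d\ge2$. For the barycenter cost with any positive weights, and for the Coulomb cost, Theorem \ref{T:main} and Corollary \ref{C:count} hold for all $\ell\ge N$.
\end{thm}
\begin{proof}
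By Lemma \ref{L:switch} and the proof of Theorem \ref{T:main}, it suffices to find $e$ and a completion $M\succeq0$ of $h(e)$ with kernel $V_{\rm reg}$. We work in $\R^2\subset\R^d$, with the vectors $v_i$ from \eqref{eq:reg}.

\emph{Barycenter cost.} Here $H_{ij}=-2\lambda_i\lambda_jI$. Take $e_i=v_i/\lambda_i$. The Gram matrix $\Gamma=(v_i\cdot v_j)$ is $N/2$ times the orthogonal projection onto $V_{\rm reg}$. So $M=NI-2\Gamma$ is the required completion.

\emph{Coulomb cost.} Take $p_i=(i,0)$. On $\R^2$ we have $H_{ij}=\kappa_{ij}J$, where $\kappa_{ij}=|i-j|^{-3}$ and $J=\diag(-2,1)$. We first treat three particles and then attach the others weakly.

Write $w_1v_1+w_2v_2+w_3v_3=0$ with all $w_j\ne0$. For $\{j,l,m\}=\{1,2,3\}$ let $a_j=w_j(\kappa_{lm}/(\kappa_{jl}\kappa_{jm}))^{1/2}$, and put
\[
\bar e_1=a_1(0,1),\qquad\bar e_2=a_2(0,1),\qquad\bar e_3=a_3(1,1).
\]
Then $\bar e_j^TH_{jl}\bar e_l=\kappa_{jl}a_ja_l=w_jw_l$ for distinct $j,l\le3$.

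For $k\ge4$, the linear map $F_kf=\sum_{j\le3}\kappa_{kj}(f^TJ\bar e_j)v_j$ on $\R^2$ is invertible. Indeed, $F_kf=0$ means that $\kappa_{kj}f^TJ\bar e_j=tw_j$ for some $t$ and all $j\le3$. Write $f=(f',f'')$. For $j=1,2$ the condition becomes $\kappa_{kj}f''=(ta_3/w_3)\kappa_{3j}$. Since $\kappa_{k1}/\kappa_{k2}=(\frac{k-2}{k-1})^3\ne\kappa_{31}/\kappa_{32}$, we get $f''=t=0$. The condition for $j=3$ then gives $f'=0$.

Now set $e_1=\sigma_1\bar e_1$, $e_2=\sigma_2\bar e_2$, $e_3=\bar e_3$, and $e_k=\eps f_k$ for $k\ge4$. We want to solve
\[
\Psi_j:=\sum_lh_{jl}\det(v_j,v_l)=0\qquad(j\in[N]).
\]
As $\sum_j\Psi_j=0$ identically, we can omit $j=3$. The functions $\Psi_1$, $\Psi_2$ and $\Psi_k/\eps$, $k\ge4$, are polynomials. They vanish at $\eps=0$, $\sigma_1=\sigma_2=1$, $f_k=-F_k^{-1}v_k$.

At $\eps=0$ the pair $(\Psi_1,\Psi_2)$ depends only on $\sigma$. Its Jacobian at $\sigma=(1,1)$ has zero diagonal and off-diagonal entries $\pm w_1w_2\det(v_1,v_2)\ne0$. At $\eps=0$ and $\sigma=(1,1)$, the function $\Psi_k/\eps=\det(v_k,F_kf_k)$ is a nonzero linear form in $f_k$ alone. The derivative with respect to $(\sigma,f)$ is therefore surjective. By the implicit function theorem there are solutions for small $\eps>0$ which converge to the given one.

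For such a solution, $\sum_lh_{jl}v_l=-D_jv_j$ with real numbers $D_j$. So $M=h+\diag(D_j)$ annihilates $V_{\rm reg}$. As $\eps\to0$ we have $D_3\to w_3^2$, and for $k,l\ge4$,
\[
D_k/\eps\to1,\qquad h_{3k}=O(\eps),\qquad h_{kl}=O(\eps^2).
\]
After its rows and columns $k\ge4$ are divided by $\sqrt\eps$, the principal submatrix of $M$ on $\{3,\dots,N\}$ tends to $\diag(w_3^2,1,\dots,1)$. So it is positive definite for small $\eps$. Since $\R^N=V_{\rm reg}\oplus\{z:z_1=z_2=0\}$, we conclude that $M\succeq0$ and $\ker M=V_{\rm reg}$.
\end{proof}

Electronic structure calculations use the symmetric formulation of \cite{FSV}, with a single set of $L$ sites. The configurations of finite cost are the $N$-element sets of sites. The uniform marginal requires each site to be occupied with probability $N/L$.

\begin{cor}
Consider the symmetric Coulomb problem with uniform marginal, $N\ge3$, $d\ge2$, and $L=N\ell$, where $\ell\ge N$. At some plan, an exact combinatorial rule must offer at least $N^N\binom\ell N$ children. For fixed $N$ and $\ell\to\infty$, this is a fraction $1-o(1)$ of all $\binom LN$ configurations.
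\end{cor}
\begin{proof}
Take as sites the points $\xi_i^k=p_i+\eps\zeta_i^k$ constructed for Theorem \ref{T:special}. They form $N$ clusters around the $p_i$. Let $\gamma_0$ be uniform on the $\ell$ groups $\{\xi_1^k,\dots,\xi_N^k\}$. Plans with one particle in each cluster are exactly the plans of the $N$-marginal problem. The cost of any other extreme plan tends to infinity as $\eps\to0$, whereas that of $\gamma_0$ stays bounded. So $\{\xi_1^1,\dots,\xi_N^N\}$ is indispensable at $\gamma_0$ for small $\eps$.

Permuting the groups, and the labels within each group, preserves $\gamma_0$. In this way each of the $N^N\binom\ell N$ configurations which meet $N$ different groups can be made indispensable.
\end{proof}

\subsubsection*{Remarks.}
\begin{enumerate}
\item Adapting the proposals to the outcomes of the acceptance test does not help in the worst case. If $r$ is indispensable at $\gamma$, linear programming duality gives potentials whose gain is zero on $\supp\gamma$ and positive only at $r$. They solve the reduced dual problem as long as $r\notin\Omega$. If the solver returns them, every proposal except $r$ is rejected. When $r$ is drawn uniformly from the $K$ configurations counted in Corollary \ref{C:count} or Theorem \ref{T:geometry}, a sampler with only this feedback needs at least $K/2$ proposals on average.
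\item The rank condition cannot be weakened to $H_{ij}\ne0$. For the cost \eqref{eq:bary} with $d=1$, the one-entry rule is exact. Indeed, let $y$ be the difference of two points in the support of a plan. If exchanging their $i$-th entries does not lower the cost, then $y_i\sum_j\lambda_jy_j\ge\lambda_iy_i^2$. If this holds for all $i$, the nonzero $y_i$ have a common sign. So a plan which no such exchange improves has monotone two-point marginals, and is optimal.
\end{enumerate}

\section{The pairwise case}\label{S:pair}

Let $G$ be a connected graph on $[N]$, $N\ge2$, and consider costs of the form
\begin{equation}\label{eq:pair}
c(x)=\sum_{ij\in E(G)}c_{ij}(x_i,x_j).
\end{equation}
Call $c$ \emph{nondegenerate} if $G_p=G$ for some $p$.

The \emph{blocks} of $G$ are its bridges and its maximal 2-connected subgraphs. We identify them with their vertex sets. Every edge lies in exactly one block, and $\sum_B|B|\le2N$. For a block $B$, each component of $G-B$ is attached to exactly one vertex of $B$, by maximality. The \emph{branch} $T_i^B$ consists of $i\in B$ together with the components attached to $i$. The branches partition $[N]$, and the edges between different branches are exactly the edges of $B$. Define
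\[
\mut(G)=\max_B\Bigl(N-\max_{i\in B}|T_i^B|\Bigr).
\]

\subsection{Block crossover}

Given an extreme plan $\gamma$, fix for each $i\in[N]$ and $k\in[\ell]$ an active configuration $q^{i,k}$ whose $i$-th entry is $k$. For each block $B$, the \emph{block crossover rule} offers
\begin{itemize}
\item for every $a\in[\ell]^B$, the child $\chi(a)$ which agrees with $q^{i,a_i}$ on $T_i^B$ for all $i\in B$;
\item for every active $s$ and every $i\in B$, the child $\chi(s,i)$ which agrees with $s$ on $T_i^B$ and with $q^{i,s_i}$ elsewhere.
\end{itemize}

\begin{thm}\label{T:upper}
Block crossover is a combinatorial rule which is exact for every cost \eqref{eq:pair}. It offers at most $\sum_B\ell^{|B|}+2N^2\ell$ children. Each child differs from some active configuration in at most $\mut(G)$ entries.
\end{thm}
\begin{proof}
The count follows from $|\supp\gamma|<N\ell$. A child associated with $B$ agrees with an active configuration on the largest branch of $B$, which gives the last claim.

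Suppose $\gamma$ is not optimal. The cost is a sum of block costs. So for some block $B$, the projection $\gamma_B$ of $\gamma$ onto $[\ell]^B$ is not optimal for the cost of that block. Let $\eta$ be a cheaper plan on $[\ell]^B$ with the same marginals. For active $s$ define
\[
Z_s=\delta_{\chi(s_B)}-\delta_s+\sum_{i\in B}\bigl(\delta_{\chi(s,i)}-\delta_{q^{i,s_i}}\bigr).
\]
The projection of $Z_s$ onto $B$ vanishes difference by difference. Its projection onto a branch $T_j^B$ also vanishes: the terms with $i\ne j$ project to zero, and the term $i=j$ cancels the first difference. Now put
\[
\Delta=\sum_{a\in[\ell]^B}\bigl(\eta(a)-\gamma_B(a)\bigr)\delta_{\chi(a)}+\sum_s\gamma(s)Z_s.
\]
On $T_j^B$ the child $\chi(a)$ depends only on $a_j$, and $\eta$ and $\gamma_B$ have the same marginals. Hence $\Delta$ projects to zero on every branch, and to $\eta-\gamma_B$ on $B$. So it has zero marginals and negative cost.

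The terms $-\gamma_B(a)\delta_{\chi(a)}$ cancel against the terms $\gamma(s)\delta_{\chi(s_B)}$, so $\Delta$ is negative only on $\supp\gamma$. For small $\theta>0$, the measure $\gamma+\theta\Delta$ is a cheaper plan supported in $\supp\gamma\cup R(\gamma)$.
\end{proof}

\subsection{Optimality}

\begin{thm}\label{T:lower}
Let the cost \eqref{eq:pair} be nondegenerate, let $b$ be the size of the largest block, and let $\ell\ge2^{b-1}$. For every block $B$, every configuration which is constant on each branch of $B$, with different labels on different branches, is indispensable at $\gamma_0$ for some grid.
\end{thm}
\begin{proof}
By Lemma \ref{L:local} we may work with $Q$. We first find a grid $\zeta_i^k=\tau_i^ke_i$, $i\in B$, for which the given labeling of $B$ is indispensable in the problem on $B$ alone. Up to a permutation of the labels, it is enough to treat one labeling.

For $|B|\ge3$ this is done in the proof of Theorem \ref{T:main}. For a bridge, say $B=\{1,2\}$, choose $e_1,e_2$ with $h_{12}<0$. Put $\tau_1^k=\tau_2^k=k$, except that $\tau_2^1=\frac32+\alpha$ and $\tau_2^2=\frac32-\alpha$. For $\alpha=0$ the optimal plans are the monotone ones. They form the segment from $\gamma_0$ to the plan which exchanges the labels $1$ and $2$. For small $\alpha>0$ the latter is cheaper, so $(1,2)$ is indispensable.

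In both cases the admissible $(e_i)_{i\in B}$ include a nonempty open set. We can therefore choose them, and the remaining $e_j$, so that $h_{ij}\ne0$ on all edges of $G$.

Let $K$ be a component of $G-B$, attached to $i\in B$. Apply Lemma \ref{L:O} to the restriction of $h$ to $K$. Since $\calO$ is open and symmetric, it contains a vector $s$ with $\sum_{j\in K}h_{ij}s_j<0$. For a large parameter $\Lambda$, put $\zeta_j^k=\Lambda s_j\tau_i^ke_j$ for $j\in K$.

Given a configuration $r$, write $\theta_j=\tau_i^{r_j}$ for $j\in K\cup\{i\}$, and $t=(s_j\theta_j)_{j\in K}$. Up to a separable function, the terms of $Q_\zeta(r)$ involving $K$ sum to
\[
\frac{\Lambda^2}2\,t^TM(s)t-\frac\Lambda2\sum_{j\in K}h_{ij}s_j(\theta_i-\theta_j)^2.
\]
This vanishes if $r$ is constant on $K\cup\{i\}$. Otherwise it tends to $+\infty$ with $\Lambda$: through the first term if $r$ is not constant on $K$, and through the second if it is.

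Do this for all components. For large $\Lambda$, an extreme plan is more expensive than $\gamma_0$ as soon as it charges a configuration that is not constant on all branches. The plans which charge no such configuration correspond bijectively to the plans on $B$, with the same cost differences. The claim follows.
\end{proof}

\begin{cor}
Let the cost \eqref{eq:pair} be nondegenerate and let $\ell\ge2^{b-1}$.
\begin{enumerate}
\item[(a)] The least possible value $K(\ell)$ of $\max_\gamma|R(\gamma)|$ among exact combinatorial rules satisfies
\[
\sum_B\frac{\ell!}{(\ell-|B|)!}\le K(\ell)\le\sum_B\ell^{|B|}+2N^2\ell .
\]
In particular, $K(\ell)=(1+o(1))\sum_B\ell^{|B|}$ as $\ell\to\infty$.
\item[(b)] The rule which offers all mutations of at most $k$ entries is exact if and only if $k\ge\mut(G)$.
\item[(c)] The one-entry rule is exact if and only if $G$ is a star. Mutations of $N-1$ entries are necessary if and only if $G$ consists of a single block.
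\end{enumerate}
\end{cor}
\begin{proof}
The partition into branches determines the block, so the configurations in Theorem \ref{T:lower} are different for different blocks. Together with Theorem \ref{T:upper} this gives (a). Such a configuration differs from the nearest diagonal one in $N-\max_i|T_i^B|$ entries, which together with Theorem \ref{T:upper} gives (b).

Finally, $\mut(G)=1$ means that every block has two branches, of sizes $1$ and $N-1$. Equivalently, every edge ends in a leaf, so that $G$ is a star. Similarly, $\mut(G)=N-1$ means that all branches of some block are single vertices.
\end{proof}

For example, a nondegenerate cost on a path requires mutations of $\lfloor N/2\rfloor$ entries, but crossover succeeds with asymptotically $(N-1)\ell^2$ children. One additional nondegenerate interaction between the endpoints, however weak, raises the required number to $(1-o(1))\ell^N$.

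\section{Conclusions}

For every cost satisfying \eqref{A}, the exhaustive search in the multi-marginal convergence theorem of \cite{FP} cannot be reduced by any fixed fraction as $\ell\to\infty$. This holds for combinatorial rules and for rules with approximate knowledge of the grid. For nondegenerate pairwise costs, the size of the largest block is the exact exponent of the combinatorial search. The two-marginal theorem extends, with polynomially many children, to all graphs whose blocks have bounded size.

These are worst-case statements about reaching an exact optimizer from every initial plan. They do not conflict with the good performance reported in \cite{FSV,FP22}, and the counting bounds do not apply to pricing methods which use the exact grid and the potentials. We leave open whether the threshold $2^{N-1}$ can be made polynomial for all costs satisfying \eqref{A}, and what replaces the block structure when the interactions have rank one.

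\end{document}
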